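# Convergence in Unconstrained Minimization by a Single Test Step

Claude

*Autonomous unpublished manuscript*

## Abstract

McCormick's second order convergence theorem concerns accumulation points of a descent method that uses the second order Armijo rule on a twice continuously differentiable function. It says that such a point, if it lies in the open domain, is stationary and has a positive semidefinite Hessian. The directions must be bounded and suitably related to the gradient and the least eigenvalue. We prove this theorem by examining one test step, roughly the square root of the decrease that the iteration achieves. No division into cases, rejected step, or limiting direction is needed. The same step gives his four companion theorems on line searches with bounded directions, where a search for the first local minimizer is understood to stay inside the domain.

## 1. Introduction

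A minimization algorithm has first order convergence when its accumulation points are stationary, and second order convergence when the Hessian at those points is also positive semidefinite. Five general theorems of these two kinds are collected in [McCormick, 1980]. We take the main one to be Theorem 4, on the second order Armijo rule, and we prove all five, keeping their numbers.

The idea is as follows. The decreases $\Delta_k=f(x_k)-f(x_{k+1})$ tend to zero, so there are steps $h_k\to0$ with $\Delta_k\le h_k^2$. If the predicted rate of descent stayed away from zero, the step $h_k$ would pass the Armijo test and force a decrease of order $h_k$. This is too much.

Section 2 sets out the procedures and the test step. Sections 3 and 4 contain the theorems, and Section 5 gives applications. Two points left implicit in the original statements are made explicit here. The search for a first local minimizer does not leave the domain, and the zero eigenvalue in Theorem 4 requires that the Hessians along the subsequence not be eventually positive definite. Examples show that both provisos are necessary.

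## 2. Step-size Procedures

Let $f$ be continuously differentiable on an open set $H\subseteq\mathbb R^n$. Throughout, $\{x_k\}\subset H$ satisfies
$$\Delta_k=f(x_k)-f(x_{k+1})\ge0\quad\text{for all }k,$$
and $K$ is an infinite set of indices along which $x_k\to\bar x\in H$. Limits, $o(1)$ terms, and hypotheses on directions and steps all refer to $k\in K$. The other iterations may be arbitrary. As in the original theorems, the prescribed steps are assumed to exist.

Write $g_k=\nabla f(x_k)$. When $f\in C^2$, write $G_k=\nabla^2f(x_k)$ and let $\lambda_k$ be its least eigenvalue. The direction $s_k$ always satisfies $g_k^Ts_k\le0$, and we put
$$\varphi_k(t)=f(x_k+ts_k)-f(x_k).$$
The procedures keep McCormick's labels. His SSP III does not occur in the theorems.

FIRST LOCAL MINIMIZER (SSP I): $x_{k+1}=x_k+t_ks_k$, where $t_k$ is the first local minimizer of $\varphi_k$ met along the ray before it leaves $H$.

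GLOBAL MINIMIZER (SSP II): $x_{k+1}=x_k+t_ks_k$, where $t_k$ minimizes $\varphi_k$ over all $t>0$ with $x_k+ts_k\in H$.

ARMIJO RULES (SSP IV and SSP V): Fix $0<\alpha<1$. The second order rule, SSP V, uses a further direction $d_k$ with $g_k^Td_k\le0$ and $d_k^TG_kd_k\le0$. Put
$$y_k(t)=x_k+ts_k+\sqrt t\,d_k,\qquad m_k=g_k^Ts_k+\tfrac12d_k^TG_kd_k\le0.$$
Call $t\in T=\{1,\frac12,\frac14,\dots\}$ *acceptable* if
$$y_k(t)\in H\quad\text{and}\quad f(y_k(t))-f(x_k)\le\alpha tm_k.$$
Then $x_{k+1}=y_k(t_k)$, where $t_k$ is the largest acceptable step. The first order rule, SSP IV, is the same with $d_k=0$ and $m_k=g_k^Ts_k$, and needs no Hessian.

Each procedure gives a lower bound on the decrease.

**(A)** *Under SSP IV or V, if $h$ is acceptable, then $\Delta_k\ge\alpha h|m_k|$.*

Indeed, $t_k\ge h$ and $\Delta_k\ge\alpha t_k|m_k|$.

**(B)** *Under SSP I or II, if $\varphi_k$ is defined and strictly decreasing on $[0,h]$, with $h>0$, then $\Delta_k\ge-\varphi_k(h)$.*

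For SSP II this is immediate. For SSP I we have $t_k\ge h$. If $\varphi_k(t_k)>\varphi_k(h)$, the minimum of $\varphi_k$ on $[0,t_k]$ would be attained at an interior point, which would be an earlier local minimizer.

THE TEST STEP: The monotone sequence $f(x_k)$ has a subsequence converging to $f(\bar x)$, so $\Delta_k\to0$. For large $k$, round $\sqrt{\Delta_k}+2^{-k}$ up to the nearest element $h_k$ of $T$. Then
$$h_k\to0\quad\text{and}\quad\Delta_k\le h_k^2. \tag{1}$$
This step belongs to the proof only. The algorithm need never try it.

The Armijo rules come from [Armijo, 1966] and [McCormick, 1977]. Related second order theorems are in [Moré and Sorensen, 1979] and [Djuranović-Miličić, 2002]. The proof in [McCormick, 1980] separates steps bounded away from zero from steps tending to zero. It sums the decreases in the first case. In the second it analyzes the last rejected step, after excluding rejections caused by the boundary of $H$. The usual shorter argument forces $t_k\to0$ by contradiction, but still returns to the last rejected step and passes to a limiting direction. See [Bertsekas, 1999, Proposition 1.2.1] and, for curves, [Donnini, Lapucci and Mansueto, 2025, Proposition 2].

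The closest earlier approach is that of [Polak, 1971], used for a second order method in [Mukai and Polak, 1978]. It establishes a uniform decrease throughout a neighborhood of each nonoptimal point. Comparison with a step known to be good, as in (A) and (B), is taken from that tradition. The contribution here is the choice (1), which removes the need to construct the neighborhood and a step valid throughout it. The square root balance is familiar from the variational principle of [Ekeland, 1974], although that principle is not used.

## 3. First Order Convergence

*Theorem 1.* Suppose that SSP I is used and $\{s_k\}$ is bounded. Then $g_k^Ts_k\to0$. In particular, $\nabla f(\bar x)^T\bar s=0$ for every accumulation point $\bar s$ of $\{s_k\}_{k\in K}$.

*Theorem 2.* The same holds with SSP II in place of SSP I.

*Proof of both theorems:* The segments $\{x_k+ts_k:0\le t\le h_k\}$ shrink to $\bar x$. Hence they eventually lie in $H$, and continuity of $\nabla f$ at $\bar x$ gives $\varphi_k'=g_k^Ts_k+o(1)$ uniformly on $[0,h_k]$.

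Suppose that $g_k^Ts_k\le-2\varepsilon<0$ infinitely often. For large such $k$ we have $\varphi_k'\le-\varepsilon$ on $[0,h_k]$. Then (B) gives $\Delta_k\ge\varepsilon h_k$, contrary to (1). ∎

*Comment:* Theorem 1 fails if SSP I may cross a gap in $H$. Let $a_0,a_1,a_2$ be the vertices of a plane triangle, with indices taken modulo 3. Let $H$ consist of three disjoint open discs centered at them, each missing the line through the other two vertices. On the disc about $a_j$, define
$$f\big(a_j+u(a_j-a_{j-1})+v(a_{j+1}-a_j)\big)=u^2-v.$$
From $a_j$ in the direction $a_{j+1}-a_j$, the function $\varphi_k$ equals $-t$ in the first disc and $(t-1)^2$ in the next. Its only local minimizer is $t=1$. The iterates therefore cycle through the vertices with $f=0$ and $g_k^Ts_k=-1$.

For the Armijo rules, McCormick assumes that for some $\beta,\delta>0$,
$$\|s_k\|\ge\beta\|g_k\|,\qquad \limsup\frac{g_k^Ts_k}{\|g_k\|\,\|s_k\|}=-\delta,$$
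where indices with $g_k=0$ are omitted from the quotient. We use only the following consequence, which holds with $c=\beta\delta/2$:
$$g_k^Ts_k\le-c\|g_k\|^2\quad\text{for some }c>0\text{ and all large }k. \tag{2}$$

*Theorem 3.* Suppose that SSP IV is used, $\{s_k\}$ is bounded, and (2) holds. Then $\nabla f(\bar x)=0$.

*Proof:* As above, $y_k(h_k)\in H$ for large $k$, and $\varphi_k(h_k)=h_k(m_k+o(1))$. If $m_k\le-\varepsilon<0$ infinitely often, then $h_k$ is acceptable for large such $k$, because $\alpha<1$. Now (A) gives $\Delta_k\ge\alpha\varepsilon h_k$, contrary to (1). Thus $m_k\to0$, and (2) gives $g_k\to0$. ∎

## 4. Second Order Convergence

The proof of the main theorem uses only (1), (A), and Taylor's formula.

*Theorem 4.* Let $f\in C^2(H)$. Suppose that SSP V is used, $\{s_k\}$ and $\{d_k\}$ are bounded, (2) holds, and for some $\gamma>0$,
$$d_k^TG_kd_k\le\gamma\lambda_k. \tag{3}$$
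Then $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)$ is positive semidefinite. If $\lambda_k\le0$ for infinitely many $k\in K$, as is automatic when the $d_k$ are nonzero, then $\nabla^2f(\bar x)$ has a zero eigenvalue.

*Proof:* Write $y_k(h_k)=x_k+\sqrt{h_k}\,w_k$, where $w_k=d_k+\sqrt{h_k}\,s_k=d_k+o(1)$. The segment from $x_k$ to $y_k(h_k)$ shrinks to $\bar x$, so it eventually lies in $H$. Taylor's formula gives a point $z_k$ on it such that
$$
\begin{aligned}
f(y_k(h_k))-f(x_k)&=\sqrt{h_k}\,g_k^Td_k+h_k\Big(g_k^Ts_k+\tfrac12w_k^T\nabla^2f(z_k)w_k\Big)\\
&\le h_k\big(m_k+o(1)\big),
\end{aligned}
$$
since $g_k^Td_k\le0$ and $\nabla^2f(z_k)=G_k+o(1)$.

Suppose that $m_k\le-\varepsilon<0$ infinitely often. For large such $k$ the $o(1)$ term is at most $(1-\alpha)\varepsilon$, so the right side is at most $\alpha h_km_k$ and $h_k$ is acceptable. By (A) and (1),
$$\alpha\varepsilon h_k\le\Delta_k\le h_k^2,$$
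which is impossible as $h_k\to0$. Hence $m_k\to0$.

The two terms of $m_k$ are nonpositive, so each tends to zero. By (2), $\nabla f(\bar x)=0$. By (3), the least eigenvalue $\lim\lambda_k$ of $\nabla^2f(\bar x)$ is nonnegative. It is zero if $\lambda_k\le0$ infinitely often. ∎

*Comment:* Condition (3) is McCormick's curvature hypothesis, with his eigenvector taken to have unit length. He introduces SSP V for iterations with an indefinite Hessian, and his proof uses $\lambda_k\le0$. In that setting the last conclusion always applies. It can fail if positive definite Hessians with $d_k=0$ are admitted. For example, take $f(x)=x^2/2$, $x_0=1$, $\alpha=\frac12$, $s_k=-x_k/2$ and $d_k=0$. Then all the other hypotheses hold and $x_k=2^{-k}$, but $f''(0)=1$.

For exact line searches, the second order conclusion comes from testing at $\sqrt{h_k}$.

*Theorem 5.* Under the hypotheses of Theorem 1 or Theorem 2, suppose also that $f\in C^2(H)$. Then $\liminf s_k^TG_ks_k\ge0$. In particular, $\bar s^T\nabla^2f(\bar x)\bar s\ge0$ for every accumulation point $\bar s$ of $\{s_k\}_{k\in K}$.

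*Proof:* For large $k$, the function $\varphi_k$ is defined on $[0,\sqrt{h_k}]$, and $\varphi_k''=s_k^TG_ks_k+o(1)$ uniformly there. Suppose that $s_k^TG_ks_k\le-2\varepsilon<0$ infinitely often. Since $\varphi_k'(0)\le0$, for large such $k$ we have $\varphi_k'(t)\le-\varepsilon t$ on this interval. Then (B) gives $\Delta_k\ge\varepsilon h_k/2$, contrary to (1). ∎

## 5. Applications

Take $s_k=-B_kg_k$ at every iteration, where the matrices $B_k$ are symmetric with eigenvalues in a fixed interval $[a,b]$, $a>0$. This includes steepest descent and Newton methods safeguarded in this way. Along any subsequence converging in $H$, the directions are bounded and (2) holds with $c=a$. Theorems 1–3 show that, under SSP I, II or IV, every accumulation point in $H$ is stationary.

Now let $f\in C^2(H)$ and use SSP V. When $\lambda_k<0$, let $d_k$ be a corresponding unit eigenvector, with its sign chosen so that $g_k^Td_k\le0$. Otherwise let $d_k=0$. Then (3) holds with $\gamma=1$.

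An acceptable step always exists. If $m_k<0$, this follows from Taylor's formula at $x_k$. If $m_k=0$, then $s_k=d_k=0$ and $t=1$ is acceptable. By Theorem 4, every accumulation point of this method in $H$ is stationary and has a positive semidefinite Hessian.
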